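# Unions from several one-dimensional concept classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the largest VC dimension of unions of $k$ concepts from one class of VC dimension 1 and $\ell$ concepts from another. For $k \ge \ell \ge 1$, it is $\lfloor 5(k+\ell)/3\rfloor$ if $k\le 2\ell$, and otherwise it is the minimum of $\lfloor rk/(r-1)+r\ell/2\rfloor$ over integers $r\ge5$. For any number of such classes, each contributing a prescribed number of concepts, we determine up to a constant factor how far the VC dimension can exceed the total number of concepts.

Keywords: VC dimension, concept class, union of concepts, rooted forest, extremal set theory

## 1 Introduction

Unions of $k$ concepts from a class of bounded Vapnik-Chervonenkis (VC) dimension have VC dimension $O(k\log k)$ [3]. Eisenstat [6] showed that this order is reached already in dimension 2, whereas in dimension 1 the bound is $k$ [7]. The bound $k$ also holds for concepts from different classes, provided that each class is linearly ordered by inclusion [14, Theorem 2.1]. It fails for different classes of VC dimension 1, since unions of one concept from each of two such classes can shatter three points [6, Section 4].

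How badly can it fail? For $k$ concepts from one class and $\ell\le k$ from another, copies of the three-point example give a lower bound of $k+2\ell$. A general inequality of Dudley [5, Section 4.5] gives an upper bound of $2k+1$ when $\ell=1$. The counting bounds of van der Vaart and Wellner [13] apply to any number of classes, but they always exceed the number of concepts by at least a constant factor. For one concept from each of $m$ classes, a lower bound of $\Omega(m\log m)$ is implicit in a construction used by Csikós, Mustafa and Kupavskii [4].

Here we solve the problem exactly for two classes. The three-point example does not give the worst ratio of VC dimension to number of concepts, which is $5/3$ rather than $3/2$. Moreover, one concept from a second class can add about $\sqrt{2k}$ to the bound $k$, and no more. For arbitrarily many classes of VC dimension 1, we find the order of the largest possible excess over the number of concepts. We also find its leading constant when one class supplies nearly all of the concepts and the rest are spread over many classes.

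## 2 Definitions

*Concepts* are subsets of a set $P$ of *points*, and a *class* is a nonempty family of concepts. The *trace* of a concept $C$ on $S\subseteq P$ is $C\cap S$. A class *shatters* $S$ if every subset of $S$ is the trace of one of its concepts. Its *VC dimension* is the supremum of the sizes of the sets that it shatters.

Given classes $\mathcal C_1,\dots,\mathcal C_m$ on $P$ and nonnegative integers $k_1,\dots,k_m$, consider the class of all unions formed by taking $k_i$ concepts, not necessarily distinct, from each $\mathcal C_i$. Let $V(k_1,\dots,k_m)$ be the largest VC dimension that this class can have when every $\mathcal C_i$ has VC dimension at most 1. The function $V$ is finite [13] and symmetric, and $V(k)=k$ [7]. We abbreviate a list of $m$ ones to $1^m$.

A *forest* on $P$ is a rooted forest with vertex set $P$. A *path* always means the set consisting of a vertex and all of its ancestors, and the size of this set is the *depth* of the vertex. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

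## 3 Two classes

This section is devoted to the exact formula.

**Theorem 1.** *For all integers $k\ge\ell\ge1$,*

$$
V(k,\ell)=\begin{cases}\left\lfloor \dfrac{5(k+\ell)}{3}\right\rfloor & \text{if } k\le 2\ell,\\[2ex] \displaystyle\min_{r\in\{5,6,\dots\}}\left\lfloor \frac{rk}{r-1}+\frac{r\ell}{2}\right\rfloor & \text{if } k\ge2\ell.\end{cases}
$$

For example, $V(1,1)=3$, $V(2,1)=5$ and $V(3,3)=10$. In the second case, the formula gives $V(k,\ell)=k+\sqrt{2k\ell}+O(\ell)$.

We first restate the problem in terms of forests. We then build the extremal examples from one infinite family and one exceptional pair of classes. The matching upper bounds come from assigning weights to the points.

### 3.1 Framework

The tree structure of classes of VC dimension 1 is well known; see [2] and [5, Ch. 4]. We use it in the following form.

**Lemma 2.** *A class on a finite set $P$ that contains the empty concept has VC dimension at most 1 if and only if all of its nonempty concepts are paths of some one forest on $P$.*

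*Proof.* In a forest, if $x$ is an ancestor of $y$, then no path contains $y$ without $x$. If neither is an ancestor of the other, then no path contains both. Thus no pair is shattered.

Conversely, let $\mathcal C_x$ be the set of concepts containing $x$. Since the empty concept is present and no pair is shattered, any two of these sets are nested or disjoint. Make each $x$ with $\mathcal C_x=\emptyset$ an isolated root, and list the other points in order of nonincreasing $|\mathcal C_x|$. Declare $x$ an ancestor of $y$ if $x$ precedes $y$ and $\mathcal C_x\supseteq\mathcal C_y$. This relation is transitive, and any two points that lie in a common concept are comparable. In particular, the ancestors of a point form a chain, so we have a forest. Each nonempty concept consists of its last point and the ancestors of that point. □

If the unions shatter a set, then each class that contributes to them has an empty trace on that set. Hence $V(k_1,\dots,k_m)$ is the largest size of a set $P$ carrying forests $F_1,\dots,F_m$ such that every subset of $P$ is a union of at most $k_i$ paths from each $F_i$.

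Examples can be combined by the disjoint union construction [8, p. 55], as in [6].

**Lemma 3.** $V(k_1+k_1',\dots,k_m+k_m')\ge V(k_1,\dots,k_m)+V(k_1',\dots,k_m')$.

*Proof.* Place the two examples on disjoint sets of points, and for each $i$, take the disjoint union of their $i$th forests. The two parts of a subset can be represented separately. □

In particular, increasing an argument of $V$ by 1 increases its value by at least 1.

### 3.2 Component classes

The three-point example of [6] is the case $t=2$ of the following family.

**Lemma 4.** *For all $t\ge1$, $V\big(\binom t2,1\big)\ge\binom t2+t$.*

*Proof.* Partition $n=\binom t2+t$ points into blocks of sizes $1,\dots,t$. Let $\mathcal C_1$ consist of the empty concept and the singletons, and let $\mathcal C_2$ consist of the empty concept and the blocks.

Suppose that $S$ omits $j$ points. If $j\ge t$, then $S$ is a union of at most $n-t$ singletons. Otherwise, $S$ contains one of the $j+1$ largest blocks. This block has at least $t-j$ points, so at most $n-t$ singletons complete $S$. □

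When $t=3$, Lemma 4 spends three concepts of the first class to gain three additional points. Two concepts are enough.

**Lemma 5.** $V(2,1)\ge5$.

*Proof.* The following classes have VC dimension 1 by Lemma 2:

$$
\begin{aligned}
\mathcal C_1&=\{\emptyset,\{1\},\{1,2\},\{3\},\{4\},\{5\}\},\\
\mathcal C_2&=\{\emptyset,\{1\},\{2\},\{2,3\},\{4\},\{4,5\}\}.
\end{aligned}
$$

Every $S\subseteq[5]$ satisfies a condition in the table and is the union of the concepts in that row.

| Condition | From $\mathcal C_1$ | From $\mathcal C_2$ |
|---|---|---|
| $2\in S,\ 1\notin S$ | $S\cap\{4\},\ S\cap\{5\}$ | $S\cap\{2,3\}$ |
| $4\in S,\ S\cap\{1,2\}\ne\{2\}$ | $S\cap\{1,2\},\ S\cap\{3\}$ | $S\cap\{4,5\}$ |
| $4\notin S,\ 2\in S$ | $S\cap\{1\},\ S\cap\{5\}$ | $S\cap\{2,3\}$ |
| $4\notin S,\ 2\notin S$ | $S\cap\{3\},\ S\cap\{5\}$ | $S\cap\{1\}$ |

□

### 3.3 Assembly

We now prove the lower bounds of Theorem 1 by repeated use of Lemma 3.

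Suppose that $\ell\le k\le2\ell$. Subtract $(0,0)$, $(1,0)$ or $(1,1)$ from $(k,\ell)$ according as $k+\ell$ is congruent to 0, 1 or 2 modulo 3. The subtracted pair accounts for 0, 1 or 3 points. In the second case $k\ge2$, and in the third $k\le2\ell-1$, so the remaining pair $(k',\ell')$ always satisfies $k'\le2\ell'$ and $\ell'\le2k'$. Therefore

$$
(k',\ell')=\frac{2k'-\ell'}{3}\,(2,1)+\frac{2\ell'-k'}{3}\,(1,2)
$$

with nonnegative integer coefficients. Lemma 5 supplies $5(k'+\ell')/3$ further points, for a total of $\lfloor5(k+\ell)/3\rfloor$.

Suppose next that $k\ge2\ell$. Put $a_3=2$ and $a_t=\binom t2$ for $t\ge4$, so that $V(a_t,1)\ge a_t+t$ for all $t\ge3$. Choose $t$ with $a_t\ell\le k<a_{t+1}\ell$, and let $r=\max\{t+1,5\}$. Both for $t=3$ and for $t\ge4$, we have

$$
a_{t+1}-a_t=r-1,\qquad a_t=(r-1)(t-r/2).
$$

Let $q=\lfloor(k-a_t\ell)/(r-1)\rfloor$, which is less than $\ell$. Take $q$ copies of the example for $t+1$ and $\ell-q$ copies of the example for $t$, and add one point for each unused concept of the first class. The number of points is

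$$
k+t\ell+q=\left\lfloor\frac{rk}{r-1}+\frac{r\ell}{2}\right\rfloor.
$$

### 3.4 Upper bounds

Fix forests $F_1,F_2$ on a set $P$ of $n$ points such that every subset is a union of at most $k$ paths of $F_1$ and at most $\ell$ paths of $F_2$. Each singleton must be a path, so each point is a root in at least one forest. Partition $P$ into the set $X$ of points that are roots only in $F_1$, the set $Y$ of points that are roots only in $F_2$, and the set $Z$ of points that are roots in both.

**Definition 6.** An *$(\alpha,\beta)$-weighting* is a function $w:P\to[0,\infty)$ such that, among the paths contained in the support of $w$, those of $F_1$ have total weight at most $\alpha$ and those of $F_2$ have total weight at most $\beta$.

Writing the support as a union of paths shows that

$$
w(P)\le\alpha k+\beta\ell. \tag{1}
$$

Each of the next two bounds is a sum of several instances of (1).

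**Lemma 7.** *For every integer $r\ge5$, $(r-1)n\le rk+\binom r2\ell$.*

*Proof.* For each $\beta\in\{0,\dots,r-1\}$, we construct a $(1,\beta)$-weighting $w_\beta$. Call $n-w_\beta(P)$ its *loss*. By (1), it suffices to show that the $r$ losses sum to at most $n$.

Start with weight 1 on every point, and treat each tree $T$ of $F_2$ as follows. Its root $v$ lies in $Y\cup Z$, and its other vertices lie in $X$.

If $v\in Z$, give $v$ weight 0 when $\beta<|T|$, and otherwise change nothing. Summed over $\beta$, the loss due to $T$ is at most $|T|$.

If $v\in Y$, consider the subtrees rooted at its children. Let $d_1\ge d_2\ge\cdots$ be their heights, counted in points, followed by zeros. Put

$$
g=\min_{j\ge0}\,(j+d_{j+1}).
$$

Then $d_i\ge g-i+1$ for all $i$, so $|T|\ge1+g(g+1)/2$. Fix a minimizing $j$, which is at most the number of children. If $\beta\le g+1$, give $v$ weight 0, for a loss of 1. Otherwise, give weight 0 to the roots of the $j$ highest subtrees, give $v$ weight $\beta-d_{j+1}$, and mark the root of the tree of $F_1$ that contains $v$.

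When all trees have been treated, give each marked point weight 0. A marked point lies in $X\cup Z$, so its weight was at most 1. Including its mark, a tree with $v\in Y$ and $\beta>g+1$ is therefore responsible for a loss of at most

$$
j+(1-\beta+d_{j+1})+1=g+2-\beta.
$$

By construction, every path of $F_2$ in the support has weight at most $\beta$. A path of $F_1$ with two or more points contains a point of $Y$, and either that point or the root of the path has weight 0. The paths of $F_1$ in the support are thus singletons in $X\cup Z$, of weight at most 1. So $w_\beta$ is a $(1,\beta)$-weighting.

The total loss due to a tree $T$ rooted in $Y$ is at most

$$
\sum_{\beta=0}^{r-1}\min\{1,\ g+2-\beta\}.
$$

If $g\ge2$, this is at most $g+2\le1+g(g+1)/2\le|T|$. If $g\le1$, the term with $\beta=4$ is at most $-1$, so the sum is at most $g+1\le|T|$. Summing over the trees of $F_2$ bounds the total loss by $n$. □

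**Lemma 8.** $3n\le5(k+\ell)$.

*Proof.* The indicator function of $X$ is a $(1,0)$-weighting, and that of $Y$ is a $(0,1)$-weighting. Hence $|X|+|Y|\le k+\ell$. It now suffices to find a $(2,1)$-weighting, a $(1,1)$-weighting and a $(1,2)$-weighting whose total weights sum to at least

$$
2|X|+2|Y|+3|Z|,
$$

because (1) bounds this sum by $4(k+\ell)$.

Let $\Gamma$ be the graph on $P$ whose edges are the two-point paths of the two forests. Both $X$ and $Y$ are independent in $\Gamma$. A point has a parent in at most one forest, so it is the child in at most one of these paths. Call it a *sink* if it is the child in none. All points of $Z$ are sinks. A component with $c$ vertices has at least $c-1$ edges, so it contains at most one sink, and it is a tree if it contains one. A component without a sink lies in $X\cup Y$. Thus $\Gamma$ is bipartite.

Every path with two or more points begins with an edge of $\Gamma$. An independent set therefore supports an $(\alpha,\beta)$-weighting that gives weight $\alpha$ to its points in $X$, weight $\beta$ to its points in $Y$, and weight $\min\{\alpha,\beta\}$ to its points in $Z$.

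We choose supports $I_{21},I_{11},I_{12}$ for the three weightings one component $K$ at a time. Initially, take $K\cap X$ for $I_{21}$, a largest independent subset of $K$ for $I_{11}$, and $K\cap Y$ for $I_{12}$. Define the *surplus* of $K$ to be its weight summed over the three weightings, minus $2|K\cap(X\cup Y)|$. The initial surplus is at least $\lceil|K|/2\rceil$, and we need the surpluses to total at least $3|Z|$.

Every component disjoint from $Z$ has surplus at least 1. Now let $K$ contain a point $z\in Z$. If $|K|\ge5$, its surplus is already at least 3. If $K=\{z\}$, put $z$ in all three supports to obtain surplus 3.

If $2\le|K|\le4$, we can raise the surplus by 1. When all neighbors of $z$ lie in $X$, add $z$ to $I_{12}$. When they all lie in $Y$, add $z$ to $I_{21}$. Otherwise $z$ has at least two neighbors, and since $K$ is a tree with at most four vertices, one of them is a leaf. Add that leaf to whichever of $I_{21}$ and $I_{12}$ does not yet contain it. The supports remain independent, and the surplus is now at least 3 unless $|K|=2$, in which case it is 2.

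By symmetry, it remains to consider $K=\{z,x\}$ with $x\in X$. There are two cases.

If $x$ has no child in $F_2$, add $x$ to $I_{12}$ with weight 1. The only path of size at least 2 that this creates in the support is the path $\{z,x\}$ of $F_2$, which has weight 2. So we still have a $(1,2)$-weighting, and the surplus of $K$ is 3.

If $x$ has a child $x'$ in $F_2$, then $x'$ is a sink in $X$. Its component is therefore disjoint from $Z$, and we transfer one unit of surplus from that component to $K$. No component is charged twice, since it has at most one sink and that sink has at most one parent in the two forests together. □

Lemmas 7 and 8 match the constructions of Section 3.3, which proves Theorem 1.

## 4 Many classes

Let $m\ge2$ and $k_1\ge\cdots\ge k_m\ge1$. Put

$$
L=\sum_{i=2}^m k_i,\qquad \Lambda=\sum_{i=2}^m k_i\log i,\qquad E=V(k_1,\dots,k_m)-\sum_{i=1}^m k_i.
$$

Note that $L\le\Lambda/\log2$.

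**Theorem 9.** *We have $E=\Theta(\Lambda+\sqrt{k_1\Lambda})$, with absolute implied constants. If $k_1/\Lambda\to\infty$ and $\Lambda/L\to\infty$, then $E=(2+o(1))\sqrt{k_1\Lambda}$.*

### 4.1 Upper bound

We destroy all long paths by random sampling followed by repair, a standard way to construct transversals [1]. For $0<\varepsilon\le1$, let

$$
M_\varepsilon=(1+\varepsilon)\Lambda+2L/\varepsilon^2.
$$

**Lemma 10.** *Let $F_2,\dots,F_m$ be forests on $n$ points, and let $0<p\le1$. There is a set $N$ of at most $(1+\varepsilon)pn$ points such that every union of at most $k_i$ paths from each $F_i$ either meets $N$ or has at most $M_\varepsilon/p$ points.*

*Proof.* Put each point in $N_0$ independently with probability $p$. For each $i\ge2$, let

$$
a_i=\lceil(1+\varepsilon)(\log i)/p\rceil,\qquad b=\lceil1/(\varepsilon^2p)\rceil.
$$

At most $n/b$ vertices of depth $a_i$ in $F_i$ have a descendant of depth $a_i+b$, because their subtrees are disjoint. Form $N$ by adding to $N_0$, for every $i$, each such vertex whose path avoids $N_0$. The expected size of $N$ is at most

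$$
pn+\varepsilon^2pn\sum_{i\ge2}i^{-1-\varepsilon}\le(1+\varepsilon)pn.
$$

Fix an outcome of at most this size. A path of $F_i$ avoiding $N$ has at most $a_i+b-1\le((1+\varepsilon)\log i+2/\varepsilon^2)/p$ points. Multiply by $k_i$ and sum over $i$. □

Let $d=V(k_2,\dots,k_m)$. Apply Lemma 10 to an extremal example on $d$ points, with $\varepsilon=1$ and $p=1/4$. The complement of $N$ is one of the unions, so $d/2\le4M_1$. Hence $d\le16(\Lambda+L)\le16M_\varepsilon$ for every $\varepsilon\in(0,1]$.

Now take an extremal example on a set $P$ of $n=V(k_1,\dots,k_m)$ points, and let $Y$ be the set of nonroots of $F_1$. No subset of $Y$ contains a path of $F_1$, so $|Y|\le d$. The paths of $F_1$ that avoid $Y$ are singletons. Representing $P\setminus(Y\cup N)$ as a union therefore gives

$$
n\le k_1+d+(1+\varepsilon)pn+M_\varepsilon/p.
$$

Write $c=(2+\varepsilon)\sqrt{M_\varepsilon}$. If $n\ge M_\varepsilon$, the choice $p=\sqrt{M_\varepsilon/n}$ yields $n\le k_1+d+c\sqrt n$, and if $n<M_\varepsilon$, this inequality is trivial. It implies that $\sqrt n\le\sqrt{k_1+d}+c$. Substituting back, we obtain

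$$
n\le k_1+(2+\varepsilon)\sqrt{k_1M_\varepsilon}+37M_\varepsilon.
$$

With $\varepsilon=1$, this is the first upper bound of Theorem 9. Under the additional hypotheses, $M_\varepsilon=(1+\varepsilon+o(1))\Lambda=o(\sqrt{k_1\Lambda})$ for each fixed $\varepsilon$. Letting $\varepsilon\to0$ gives the second.

### 4.2 Component classes

The first construction is not new. It comes from the rectangle families of Pach and Tardos [12] and of Kupavskii, Mustafa and Pach [11], as used in [4]. We follow the description by switches in [9, Lemma 3.1] and check that the classes involved have VC dimension at most 1.

**Lemma 11.** *For all $h\ge1$, $V(1^{2^h})\ge h2^{h-1}$.*

*Proof.* The points are the triples $(i,\sigma,\tau)$ with $i\in[h]$, $\sigma\in\{0,1\}^{i-1}$ and $\tau\in\{0,1\}^{h-i}$. For each $a\in\{0,1\}^h$, let $\mathcal C_a$ consist of the concepts

$$
C(a,b)=\{(i,\ b_1\cdots b_{i-1},\ a_{i+1}\cdots a_h): a_i=b_i=1\},\qquad b\in\{0,1\}^h.
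$$

For fixed $a$, the words $b$ whose concept contains a given point form either the empty set or the set of all words with a given prefix. Such sets are nested or disjoint, so $\mathcal C_a$ shatters no pair.

Given $S$, transform each $a$ into a word $b$ in $h$ stages. At stage $i$, keep bit $i$ if $(i,b_1\cdots b_{i-1},a_{i+1}\cdots a_h)\in S$, and flip it otherwise. Each stage permutes $\{0,1\}^h$. Each triple is therefore consulted by exactly one $a$ with $a_i=1$, and the corresponding $b_i$ equals 1 exactly when the triple is in $S$. The union of the resulting concepts $C(a,b)$ is $S$. □

The next two constructions take the singletons and the empty concept as their first class. In the other classes they replace each point by several *copies*, which belong to the same concepts. This operation preserves VC dimension.

**Lemma 12.** *If $d=V(k_2,\dots,k_m)$ and $t\ge1$, then $V(t(t-1)d,k_2,\dots,k_m)\ge t^2d$.*

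*Proof.* Take the disjoint union of $t$ extremal examples for $(k_2,\dots,k_m)$, and replace every point by $t$ copies. If $S$ omits $j$ of the resulting $t^2d$ points, then in one of the examples at most $j/t$ original points have an omitted copy. Classes $2,\dots,m$ can cover exactly the copies of the other points of that example, which number at least $td-j$. At most $t^2d-td$ singletons complete $S$. □

For the constant 2, we use random concepts and a greedy covering, in the tradition of [7, 10]. The device of also choosing the size of each concept at random is taken from [6].

**Lemma 13.** *For each $\varepsilon\in(0,1/10)$, there is a constant $\mu_0\ge3$ such that*

$$
V(k,1^\mu)\ge k+2(1-8\varepsilon)\sqrt{k\mu\log\mu}
$$

*whenever $\mu\ge\mu_0$ and $k\ge\mu_0\mu\log\mu$.*

*Proof.* Set

$$
\lambda=\log\mu,\qquad h=\lceil\lambda^2\rceil,\qquad t=\left\lfloor\varepsilon\sqrt{k/(\mu\lambda)}\right\rfloor-1,\qquad u=t\mu\lambda/\varepsilon.
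$$

For large $\mu_0$, we have $t\ge8/\varepsilon$, $\lambda\ge8/\varepsilon^3$ and $u\ge(1-\varepsilon)\sqrt{k\mu\lambda}$. Let $q$ be the least multiple of $h$ with $q\ge u/\varepsilon$. Then $q\le(t+1)\mu\lambda/\varepsilon^2$, so $tq\le k$.

Partition a set $Q$ of $q$ points into groups of size $h$. Each of our $\mu$ classes consists of the empty concept and one concept inside each group, so it has VC dimension at most 1. Choose these concepts independently, by picking a size uniformly from $[h]$ and then a uniformly random subset of the group of that size.

We claim that some outcome has the following property:

> If $B\subseteq Q$ and $s\in[h]$ are such that $\theta=|B|/q+s/h$ satisfies $\theta<1$ and $(1-\theta)^s\ge\mu^{\varepsilon-1}$, then among any $\varepsilon\mu$ or more of the classes, one has a concept of size $s$ disjoint from $B$.

A concept in a group $G$ has size $s$ and avoids $B$ with probability at least

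$$
\frac1h\max\left\{0,\ 1-\frac{|B\cap G|+s}{h}\right\}^s.
$$

By convexity, these bounds sum over the groups to at least $(q/h^2)(1-\theta)^s$. For a fixed $B$, $s$ and set of classes, the probability of failure is thus at most $\exp(-\varepsilon\mu^\varepsilon q/h^2)$. There are at most $2^qh2^\mu\le8^q$ choices, so the claim holds for large $\mu_0$.

Fix such an outcome and replace each point of $Q$ by $t$ copies. Given a set $S$ of copies, let $N\subseteq Q$ be the set of points having a copy outside $S$. We find concepts avoiding $N$, at most one from each class, such that $|N|$ plus the number of copies covered is at least

$$
T=2(1-7\varepsilon)u.
$$

If $|N|\ge2\varepsilon q$, then $|N|\ge2u$ and no concepts are needed. Otherwise, put

$$
p=\max\{|N|/q,\ \varepsilon/2\},\qquad s=\lfloor(1-5\varepsilon)\lambda/p\rfloor.
$$

Then $(1-6\varepsilon)\lambda/p\le s\le2\lambda/\varepsilon\le h$. While at least $\varepsilon\mu$ classes are unused, select from one of them a concept of size $s$ that avoids the union $B$ of $N$ and the earlier selections. This is possible because

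$$
\theta\le p+\frac{\mu s}{q}+\frac sh\le p+\frac{2\varepsilon}{t}+\frac{2}{\varepsilon\lambda}\le(1+\varepsilon)p\le3\varepsilon,
$$

and hence

$$
(1-\theta)^s\ge\exp\left(-\frac{s\theta}{1-\theta}\right)\ge\exp\left(-\frac{(1-5\varepsilon)(1+\varepsilon)}{1-3\varepsilon}\,\lambda\right)\ge\mu^{\varepsilon-1}.
$$

The selections cover at least $(1-\varepsilon)\mu st\ge(1-7\varepsilon)\varepsilon u/p$ copies. If $p=\varepsilon/2$, this is at least $T$. Otherwise $|N|=pq\ge pu/\varepsilon$, and the required bound follows from $p/\varepsilon+\varepsilon/p\ge2$.

Thus $k'=\lfloor tq-T\rfloor$ singletons always suffice to complete $S$, and $V(k',1^\mu)\ge tq\ge k'+T$. Since $0\le k'\le k$, Lemma 3 gives $V(k,1^\mu)\ge k+T$. The lower bound on $u$ finishes the proof. □

### 4.3 Assembly

We cut $(k_2,\dots,k_m)$ into layers of ones. For $j\in[k_2]$, let $\mu_j$ be the number of indices $i\ge2$ with $k_i\ge j$, and let $\Lambda_j=\log((\mu_j+1)!)$. Then $(k_2,\dots,k_m)$ is the sum of the vectors $1^{\mu_j}$, padded with zeros, and

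$$
\sum_j\mu_j=L,\qquad\sum_j\Lambda_j=\Lambda.
$$

By Lemma 11, rounding down to a power of 2 and using $V(1)=1$, we have $V(1^{\mu_j})=\Omega(\Lambda_j)$. Lemma 3 then gives $d=V(k_2,\dots,k_m)=\Omega(\Lambda)$.

Let $t\ge1$ be the largest integer with $t(t-1)d\le k_1$. Then $2t^2d>k_1$, and Lemmas 3 and 12 give

$$
E+L\ge td\ge\max\left\{d,\sqrt{k_1d/2}\right\}.
$$

We can also pair class $2i-1$ with class $2i$ and use $k_{2i}$ copies of the three-point example for that pair. This shows that $E\ge k_2+k_4+\cdots\ge L/2$. Therefore $3E\ge E+L=\Omega(\Lambda+\sqrt{k_1\Lambda})$, which is the first lower bound of Theorem 9.

For the second, suppose that $k_1/\Lambda\to\infty$ and $\Lambda/L\to\infty$. Fix $\varepsilon$, and take $\mu_0$ from Lemma 13. The layers with $\mu_j<\mu_0$ contribute at most $L\log\mu_0=o(\Lambda)$ to $\Lambda$, and we discard them. Each remaining layer satisfies

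$$
\tfrac12\mu_j\log\mu_j\le\Lambda_j\le\mu_j\log\mu_j.
$$

Give it $\kappa_j=\lfloor k_1\Lambda_j/\Lambda\rfloor$ concepts of the first class. Uniformly in $j$, we have $\kappa_j=(1-o(1))k_1\Lambda_j/\Lambda$, and eventually $\kappa_j\ge\mu_0\mu_j\log\mu_j$. Lemmas 3 and 13 yield

$$
E+L\ge2(1-8\varepsilon)\sum_{j:\,\mu_j\ge\mu_0}\sqrt{\kappa_j\Lambda_j}=(2-16\varepsilon-o(1))\sqrt{k_1\Lambda}.
$$

Since $L=o(\sqrt{k_1\Lambda})$ and $\varepsilon$ is arbitrary, Theorem 9 is proved.

## 5 Discussion

Both theorems hold for intersections, by complementation. They also absorb linearly ordered classes at a cost of one point per concept. Indeed, the nonempty traces of such a class on a finite shattered set share a point, and the subsets avoiding that point must be represented without them. Adding one concept from each of $j$ linearly ordered classes therefore changes the maximum from $V(k_1,\dots,k_m)$ to exactly $V(k_1,\dots,k_m)+j$, where the lower bound uses $j$ new points. This statement contains both of the additive bounds compared in [6, Section 4].

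It matters that the number of concepts from each class is prescribed. If $k\ge2$ concepts may be split freely between two classes of VC dimension 1, then the maximum is $2k$. It is attained by $k$ disjoint copies of the pair $\{\emptyset,\{1\},\{2\}\}$ and $\{\emptyset,\{1,2\}\}$. For the upper bound, pass to the traces on a shattered set of $n$ points, and say that $\emptyset\in\mathcal C_1$. If $\mathcal C_2\cup\{\emptyset\}$ has VC dimension at most 1, then the bipartite graph $\Gamma$ from Lemma 8 has an independent set of size at least $n/2$, which can be represented only by singletons. Otherwise, some pair of points meets every concept of $\mathcal C_2$. Subsets avoiding that pair use only $\mathcal C_1$, so $n\le k+2$.

Let $\rho_m$ be the supremum of $V(k_1,\dots,k_m)/(k_1+\cdots+k_m)$. We have $\rho_1=1$ and $\rho_2=5/3$, and Theorem 9 gives $\rho_m=\Theta(\log m)$. We do not know $\rho_3$. The proof of Lemma 8 depends on each point having at most one parent, a property that is lost with three forests.
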